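# Complete Trek Separation in Subgraphs for Linear Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the generic rank of covariance matrices whose rows and columns each come from two subgraphs of a directed graph with common edge coefficients. Such matrices arise in parameter identification with latent variables, in counterfactual reasoning, and in the comparison of two populations. Sturma and Drton (2025) gave a sufficient condition for their invertibility and asked for an exact one. We prove a Menger-type theorem: the rank equals both the largest size of a non-cancelling trek system and the smallest size of a separator. A separator may cut a variable in either subgraph, or the difference of its two versions. The theorem allows cycles, and the rank is the optimal value of a linear program of linear size. The restriction to two subgraphs is sharp. For any number of subgraphs, however, a separation theorem holds when the variables are vectors of sufficiently large dimension.

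## 1 Introduction

Much of what can be learned about a linear causal model is expressed by ranks of covariance matrices. The trek separation theorem of Sullivant, Talaska and Draisma (2010) translates these ranks into properties of the graph. It contains d-separation as a special case and underlies the half-trek criteria for identifiability (Foygel et al., 2012; Barber et al., 2022).

Many questions involve two versions of the same system. Subtracting identified effects from a variable produces its version in a subgraph. A counterfactual variable shares its noise and most coefficients with its factual counterpart. Two populations may share some mechanisms and differ in others. In each case, one coefficient occurs in two equations, and the resulting cancellations are invisible to ordinary trek separation.

Concretely, let $G=(V,D)$ have coefficient matrix $\Lambda$ and diagonal noise covariance $\Phi$. Let $\Lambda_1,\Lambda_2$ be the restrictions of $\Lambda$ to two subgraphs. The latent-subgraph criterion of Sturma and Drton (2025) rests on the invertibility of matrices

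$$
M=\begin{pmatrix}[(I-\Lambda_1)^{-\top}]_{A_1,V}\\ [(I-\Lambda)^{-\top}]_{A_2,V}\end{pmatrix}\Phi\begin{pmatrix}[(I-\Lambda)^{-1}]_{V,B_1}&[(I-\Lambda_2)^{-1}]_{V,B_2}\end{pmatrix}.\tag{1.1}
$$

Their Theorem 6.4 shows that a suitable trek system without sided intersection implies $\det M\neq0$. They observe that the converse fails and leave an exact condition as an open problem.

One might try to apply trek separation to the twin network of Balke and Pearl (1994), which has two copies of each node and common noise terms. This also gives the wrong answer.

**Example 1.1.** Let $G$ have edges $u_1\to m$, $u_2\to m$, $m\to a$ and $m\to b$. Write $X^1$ for its variables, and $X^2$ for the variables obtained by deleting the first two edges. Consider the covariance matrix between $(X_a^1,X_a^2,X_b^1,X_b^2)$ and $X^1_V$.

The twin network links four distinct noise terms to the four rows by disjoint paths. Take $u_1\to m\to a$ and the trivial path $b$ in the first copy, and $m\to b$ and the trivial path $a$ in the second. Nevertheless the rank is three, because $X_a^1-X_a^2$ and $X_b^1-X_b^2$ are both multiples of $X_m^1-X_m^2$.

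Our main result, Theorem 3.4, shows that differences of this kind are the only new variables that a separator needs. It also determines exactly which intersections of treks cause cancellation. This solves the problem of Sturma and Drton. It further yields complete graphical criteria for conditional independence between factual and counterfactual Gaussian variables, and for linear relations that are invariant across two populations.

The closest earlier results are that of Sturma and Drton and the restricted trek separation theorem of Drton, Robeva and Weihs (2020), which treats one induced subgraph on each side. The rank theory of Dai et al. (2026) concerns a single graph. Shpitser and Pearl (2008) refine twin networks by merging identical variables, which does not resolve Example 1.1.

Our proof has two parts. For separators, we reduce the problem to a minimax theorem of Iwata and Murota (1995) on partitioned matrices. Their theorem ranges over infinitely many subspaces, and we show that five suffice here. For trek systems, we use the exchange of two superimposed path families, familiar from Temperley–Lieb immanants (Rhoades and Skandera, 2005). The resulting objects are related to the matchings of Hirai and Iwamasa (2022).

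Section 2 introduces the model, and Section 3 states the main theorem. Section 4 gives the linear program, Section 5 contains applications, and Section 6 treats more than two subgraphs. Longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Models with Two Subgraphs

Let $G=(V,D)$ be a directed graph without self-loops, and let $G_1,G_2$ be subgraphs on $V$. We call the indices $1,2$ *worlds*. An edge has *type* $i$ if it lies only in $G_i$, and type $*$ if it lies in both. Edges in neither subgraph play no role.

Let $N$ be a finite set of independent noise terms $\varepsilon_\nu$ with variances $\phi_\nu>0$. Each is attached to a node and has type $1$, $2$ or $*$, according to whether it enters the first world, the second, or both. Put $b_\nu=(1,0)^\top$, $(0,1)^\top$ or $(1,1)^\top$, respectively. The pairs $X_v=(X_v^1,X_v^2)^\top$ satisfy

$$
X_v=\sum_{u\to v}\lambda_{uv}\Pi_{uv}X_u+\sum_{\nu\text{ at }v}b_\nu\varepsilon_\nu .\tag{2.1}
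$$

Here $\Pi_{uv}$ is the diagonal zero-one matrix recording the worlds that contain $u\to v$. We only consider coefficients for which (2.1) has a unique solution.

Each node $v$ carries three *variables* $v^1,v^2,v^\Delta$, which stand for $X_v^1$, $X_v^2$ and $X_v^1-X_v^2$. We also regard them as linear forms on $\mathbb R^2$. For sets of variables $\mathcal A,\mathcal B$, we write $\Sigma_{\mathcal A,\mathcal B}$ for their cross-covariance matrix.

The variables in $\mathcal B$ may be defined by another pair of subgraphs $G_1',G_2'$, with the same coefficients and noise terms. All notions concerning $\mathcal B$ then refer to that pair. Thus (1.1) is a special case, with one noise term of type $*$ at every node. Unless stated otherwise, ranks are generic, that is, taken over $\mathbb R(\lambda,\phi)$.

### 2.2 Factorization of the Covariance Matrix

Let $L$ be the $N\times\mathcal A$ matrix of coefficients of the noise terms in the variables of $\mathcal A$. Define $R$ likewise for $\mathcal B$, so that $\Sigma_{\mathcal A,\mathcal B}=L^\top\Phi R$. We write $L_S$ for the rows indexed by $S\subseteq N$.

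**Lemma 2.1.** *We have*

$$
\operatorname{rk}\Sigma_{\mathcal A,\mathcal B}
=\max\{|S|:\operatorname{rk}L_S=\operatorname{rk}R_S=|S|\}
=\min_{S\subseteq N}\big(\operatorname{rk}L_S+\operatorname{rk}R_{N\setminus S}\big).
$$

*Proof.* As in Sullivant et al. (2010), the Cauchy–Binet formula expands a minor as

$$
\sum_S\det L_{S,\mathcal A'}\,\det R_{S,\mathcal B'}\prod_{\nu\in S}\phi_\nu .
$$

Different sets $S$ give different monomials in $\phi$, which proves the first equality. The second is the matroid intersection theorem (Edmonds, 1970) for the row matroids of $L$ and $R$. ∎

## 3 Complete Trek Separation

We first define the path systems. As in Draisma, Sullivant and Talaska (2013), they may include cycles.

**Definition 3.1 (Flows).** Let $|S|=|\mathcal A|$. A *flow* from $S$ to $\mathcal A$ consists of a node-disjoint collection of directed paths and directed cycles in $G_1$, and another such collection in $G_2$. Together, the paths link the elements of $S$ bijectively to those of $\mathcal A$. A path in world $i$ starts at a noise term of type $i$ or $*$ and ends at a variable $v^i$ or $v^\Delta$. Paths without edges are allowed.

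The two collections may intersect each other. Whether this causes cancellation is decided by the following walks.

**Definition 3.2 (Zigzags).** Start at an element of $S\cup\mathcal A$ and walk along its path. Whenever you arrive at a node used in both worlds, including the first node, change both world and direction. The walk ends at another element of $S\cup\mathcal A$ and is called a *zigzag*.

A zigzag is *neutral* if all its edges have type $*$ and each of its two ends is a noise term of type $*$ or a variable $v^\Delta$. A flow is *admissible* if it has no neutral zigzag. An *admissible trek system* of size $|S|$ consists of admissible flows from one set $S\subseteq N$ to a subset of $\mathcal A$ and to a subset of $\mathcal B$.

To define separators, we propagate three *signals* $1,2,*$. They represent a change in the first world only, in the second world only, and an equal change in both. Each variable is *blind* to exactly one signal: $v^1$ to $2$, $v^2$ to $1$, and $v^\Delta$ to $*$.

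**Definition 3.3 (Separators).** Given $S\subseteq N$ and a set of variables $C$, apply the following rules until nothing changes.

1. Each noise term in $S$ delivers its type as a signal to its node.
2. A node that receives two different signals also receives the third.
3. A node $v$ emits a received signal if all variables of $C$ at $v$ are blind to it.
4. An edge of type $*$ delivers emitted signals unchanged. An edge of type $i$ delivers signal $i$ if its tail emits $i$ or $*$.

We say that $C$ *shields* $\mathcal A$ from $S$ if every variable in $\mathcal A$ is blind to all signals emitted by its node. A pair $(C,C')$ *separates* $\mathcal A$ and $\mathcal B$ if, for some $S\subseteq N$, the set $C$ shields $\mathcal A$ from $S$ and $C'$ shields $\mathcal B$ from $N\setminus S$. Let $\kappa(\mathcal A,\mathcal B)$ be the minimum of $|C|+|C'|$ over all separating pairs.

**Theorem 3.4 (Complete trek separation in subgraphs).** *For all sets of variables $\mathcal A$ and $\mathcal B$,*

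$$
\operatorname{rk}\Sigma_{\mathcal A,\mathcal B}
=\max\{\text{size of an admissible trek system}\}
=\kappa(\mathcal A,\mathcal B).
$$

The proof is in Appendix A. When all types are $*$, only the signal $*$ occurs, and the variable $v^1$ stops it. Definition 3.3 then reduces to ordinary trek separation.

The theorem also contains the sufficient condition of Sturma and Drton. If the paths on one side are disjoint even across worlds, each zigzag is a single path. It ends in a variable $v^1$ or $v^2$ and hence is not neutral.

**Example 3.5.** In Example 1.1, the displayed flow has the zigzag $a\leftarrow m\to b$, which joins the noise terms at $a$ and $b$ and is neutral. A separator of size three is given by $C=\{m^\Delta,a^1,b^1\}$ and $C'=\emptyset$, with $S=N$. The node $m$ receives all signals but emits only $*$. This signal is stopped at $a$ and at $b$.

**Example 3.6.** Example 6.5 of Sturma and Drton has the path $v_1\to v_2\to v_3\to v_4$ as one world and the single edge $v_2\to v_3$ as the other. These two intersecting paths form a flow from the noise terms at $v_1,v_2$ to $\{v_4^1,v_3^2\}$. Its two zigzags use the edges $v_1\to v_2$ and $v_3\to v_4$, both of type $1$. The flow is admissible, which explains why the determinant in that example is nonzero.

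## 4 Computing the Rank via Linear Programming

Identify the signals $1,2,*$ with the lines spanned by $(1,0)^\top$, $(0,1)^\top$ and $(1,1)^\top$. Together with $0$ and $\mathbb R^2$, they form a lattice $\mathcal U$ of five subspaces.

**Definition 4.1.** A *labeling* for $(S,\mathcal A)$ assigns subspaces $I_v,O_v\subseteq\mathbb R^2$ to every node such that

- (L1) $O_v\subseteq I_v$, and all variables of $\mathcal A$ at $v$ vanish on $O_v$;
- (L2) $\Pi_{uv}O_u\subseteq I_v$ for every edge $u\to v$;
- (L3) $b_\nu\in I_v$ for every $\nu\in S$ at $v$.

Its *cost* is $\sum_v(\dim I_v-\dim O_v)$.

**Lemma 4.2.** *The smallest size of a set shielding $\mathcal A$ from $S$ equals the smallest cost of a labeling with values in $\mathcal U$.*

*Proof.* Given a shielding set $C$, let $I_v$ and $O_v$ be the spans of the signals received and emitted at $v$. These form a labeling. Moreover, $O_v$ is the subspace of $I_v$ on which the variables of $C$ at $v$ vanish. The cost is therefore at most $|C|$.

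Conversely, for $O_v\subseteq I_v$ in $\mathcal U$, one can choose $\dim I_v-\dim O_v$ variables at $v$ that cut out $O_v$ inside $I_v$. Let $C$ collect these variables. The signals contained in the spaces $I_v$ and $O_v$ are closed under the four rules, so $C$ shields $\mathcal A$ from $S$. ∎

Thus $\kappa(\mathcal A,\mathcal B)$ is the smallest total cost of labels $I_v,O_v$ for $\mathcal A$ and $I_v',O_v'$ for $\mathcal B$, all in $\mathcal U$, that satisfy (L1), (L2) and

$$
b_\nu\in I_v\quad\text{or}\quad b_\nu\in I_v'\qquad\text{for every }\nu\text{ at }v.\tag{4.1}
$$

Every constraint involves two labels. We form a linear program whose unknowns are a probability distribution on $\mathcal U$ for each label, and a probability distribution on the permitted pairs for each constraint. The latter must have the former as marginals. The objective is to minimize the expected cost. This program has $O(|V|+|D|+|N|)$ unknowns and constraints.

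**Theorem 4.3.** *The optimal value of this linear program is $\operatorname{rk}\Sigma_{\mathcal A,\mathcal B}$. The rank and a smallest separator can be computed in deterministic polynomial time.*

*Proof.* We use the following theorem of Kolmogorov, Thapper and Živný (2015). For a sum of $\mathbb Q\cup\{\infty\}$-valued functions that are submodular on a finite lattice, the relaxation by locally consistent distributions has the same minimum as the original problem.

Order the unprimed labels by inclusion and the primed labels by reverse inclusion. These two lattices are isomorphic, and dimension is modular on both. The relations in (L1) and (L2) are closed under sums and intersections.

Now suppose that two pairs satisfy (4.1). Then $b_\nu$ lies in the sum of their unprimed labels or in the intersection of their primed labels. The same holds with the sides exchanged. Hence all constraints are sublattices, and the relaxation is exact.

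Fixing a label adds another sublattice constraint. We can therefore find an optimal labeling one label at a time. Lemma 4.2 and Theorem 3.4 finish the proof. ∎

## 5 Applications

### 5.1 Counterfactual Independence

**Corollary 5.1.** *Suppose that the noise is Gaussian, and let $\mathcal A,\mathcal B,\mathcal C$ be sets of variables from one pair of subgraphs. Then $\mathcal A$ and $\mathcal B$ are independent given $\mathcal C$ for generic parameters if and only if*

$$
\kappa(\mathcal A\cup\mathcal C,\mathcal B\cup\mathcal C)=\kappa(\mathcal C,\mathcal C).
$$

*Proof.* Subtracting the linear projections onto $\mathcal C$ shows that the difference of the two ranks is the rank of the conditional cross-covariance. This remains true when $\Sigma_{\mathcal C,\mathcal C}$ is singular. ∎

### 5.2 Invariance Across Two Populations

Give every node two noise terms, of types $1$ and $2$. The worlds are then independent populations with separate noise variances and covariance matrices $\Sigma^1,\Sigma^2$. Edges of type $*$ are invariant. A coefficient that differs between the populations is represented by two paths, of types $1$ and $2$, through new nodes without noise.

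**Corollary 5.2.** *For $A,B_1,B_2\subseteq V$,*

$$
\operatorname{rk}\begin{pmatrix}\Sigma^1_{A,B_1}&\Sigma^2_{A,B_2}\end{pmatrix}=\kappa(A^\Delta,B_1^1\cup B_2^2).
$$

*Proof.* Up to the sign of the second block, this is the covariance matrix of the two sets of variables. ∎

The left kernel consists of the combinations of $X_A$ that are uncorrelated with $X_{B_1}$ in the first population and with $X_{B_2}$ in the second. These constraints are testable even if all other nodes are latent.

### 5.3 Identification of Semi-Direct Effects

Consider the setting of Sturma and Drton (2025). Take $G_1=G$, let $G_2$ be obtained by deleting all edges with an observed tail, and give each node one noise term of type $*$. For observed $v$,

$$
X_v^2=X_v^1-\sum_{p\in\overline{\mathrm{pa}}(v)}\overline\lambda_{pv}X_p^1.\tag{5.1}
$$

Here the semi-direct effect $\overline\lambda_{pv}$ sums over paths from $p$ to $v$ with latent interior, and $\overline{\mathrm{pa}}(v)$ is the set of observed nodes having such a path.

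Call $w^1$ *available* if $w$ is observed. Call $w^2$ and $w^\Delta$ available if, in addition, the semi-direct effects into $w$ are rationally identifiable. Covariances of available variables are rational functions of the observed covariance matrix.

**Corollary 5.3.** *Let $\mathcal Y,\mathcal Z$ be sets of available variables, and let $\mathcal P=\{p^1:p\in\overline{\mathrm{pa}}(v)\}$. Generically, the system*

$$
\Sigma_{\mathcal Y,\mathcal P}\,\beta+\Sigma_{\mathcal Y,\mathcal Z}\,\psi=\Sigma_{\mathcal Y,v^1}
$$

*is solvable and forces $\beta=(\overline\lambda_{pv})_p$ if and only if*

$$
\kappa(\mathcal Y,\mathcal Z\cup\{v^2\})=\kappa(\mathcal Y,\mathcal Z)
\quad\text{and}\quad
\kappa(\mathcal Y,\mathcal Z\cup\mathcal P)=\kappa(\mathcal Y,\mathcal Z)+|\mathcal P|.
$$

*In that case the semi-direct effects into $v$ are rationally identifiable.*

*Proof.* By (5.1), the true effects extend to a solution exactly when $\Sigma_{\mathcal Y,v^2}$ lies in the column span of $\Sigma_{\mathcal Y,\mathcal Z}$. The vector $\beta$ is unique exactly when the columns indexed by $\mathcal P$ are independent modulo that span. Apply Theorem 3.4 and Cramer's rule. ∎

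The equations behind the latent-subgraph criterion have this form. Corollary 5.3 thus gives the exact conditions under which that method succeeds for given instruments and proxies.

## 6 More Than Two Subgraphs

Equation (2.1) makes sense for $k$ subgraphs, with $X_v\in\mathbb R^k$ and $b_\nu\in\{0,1\}^k$. Define $\kappa$ as in Section 4, now allowing arbitrary subspaces of $\mathbb R^k$ as labels. This amounts to letting a separator cut any linear combination of the $k$ versions of a node. For $k=2$, Appendix A shows that this does not change $\kappa$.

We also consider models *of dimension $d$*. In these, each $X_v^i$ and $\varepsilon_\nu$ lies in $\mathbb R^d$, and each $\lambda_{uv}$ and $\phi_\nu$ is a $d\times d$ matrix, the latter positive definite.

**Theorem 6.1.** *For any number of subgraphs, $\operatorname{rk}\Sigma_{\mathcal A,\mathcal B}\le d\,\kappa(\mathcal A,\mathcal B)$ in every dimension $d$ and for all parameters. For all sufficiently large $d$, equality holds generically.*

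For scalar variables, two subgraphs are the limit.

**Theorem 6.2.** *Let $d=1$.*

*(a) There is an acyclic graph with three subgraphs for which $\operatorname{rk}\Sigma_{\mathcal A,\mathcal B}<\kappa(\mathcal A,\mathcal B)$.*

*(b) Deciding whether $\det(\sum_i x_iA_i)$ vanishes identically, for matrices $A_i$ with entries in $\{0,\pm1\}$, reduces in polynomial time to deciding whether $\det\Sigma_{\mathcal A,\mathcal B}$ vanishes identically for an acyclic graph with arbitrarily many subgraphs.*

Both theorems are proved in Appendix B. By part (b), efficiently checkable certificates of vanishing for arbitrarily many subgraphs would place identity testing for symbolic determinants in NP. This is known to imply circuit lower bounds (Kabanets and Impagliazzo, 2004).

## 7 Discussion

With two subgraphs on each side, every generic rank deficiency is explained by cutting variables or their differences. Every generically nonzero minor is witnessed by an admissible trek system, and one linear program decides between the two cases.

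Two settings remain outside our results. The first is that of scalar variables and a fixed number $k\ge3$ of subgraphs, where Theorem 6.2 shows that obstructions other than separators occur. The second is that of two independent populations whose noise variances are constrained to agree. There the two sides of a trek no longer decouple as in Lemma 2.1.

## Appendix A. Proof of Main Result

Theorem 3.4 follows by inserting Propositions A.1 and A.3 into the two formulas of Lemma 2.1.

### A.1 Flows

Let $\Lambda_i$ be the coefficient matrix of $G_i$. The monomial of a flow is the product of its edge coefficients, counted with multiplicity.

**Proposition A.1.** *Let $|S|=|\mathcal A|$. The monomials occurring in the polynomial*

$$
\det(I-\Lambda_1)\det(I-\Lambda_2)\det L_S
$$

*are exactly those of the admissible flows from $S$ to $\mathcal A$. Each coefficient is, up to sign, a power of two.*

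*Proof.* Form a square matrix with columns indexed by $V\times\{1,2\}$ and by $S$. Its rows are the equations (2.1), indexed by $V\times\{1,2\}$ and with the noise terms outside $S$ set to zero, followed by the linear forms in $\mathcal A$. By the Schur complement formula, its determinant is the displayed polynomial up to sign.

Consider a nonzero term of the Leibniz expansion. Either row $(v,i)$ is matched to column $(v,i)$, or the term assigns to $v$ exactly one predecessor and one successor in world $i$. The predecessor may be a noise term, and the successor may be an element of $\mathcal A$. Hence the nonzero terms correspond bijectively to flows.

Now forget the world indices. A term becomes a bipartite multigraph $H$ with a row vertex and a column vertex for each node, each of degree two. The elements of $\mathcal A$ and $S$ are row and column vertices of degree one. The monomial determines $H$: it gives the multiplicities of the edges of $G$, and the degrees then determine the diagonal edges.

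The components of $H$ are double edges, longer cycles, and paths. On following a path component, one continues in the same world through a node used only in that world. At a node used in both worlds, one changes world and direction. So the path components are the zigzags.

The terms with a given $H$ correspond to colorings of its edges by worlds that alternate at every vertex of degree two and respect the types and the variables at the ends. Components are colored independently, and a double edge contributes one choice. A longer cycle has two choices if all its non-diagonal edges have type $*$, and one otherwise. A zigzag has two choices if it is neutral, and one otherwise.

Suppose a component with two choices has $r$ row vertices and $c$ column vertices of degree two. Changing its coloring composes the matching with $r+c$ transpositions. The selected entries stay the same, except for one sign change at each end of the form $v^\Delta$. The effect on the term is as follows.

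| Component | $r-c$ | Ends $v^\Delta$ | Factor |
|---|---|---|---|
| cycle | $0$ | $0$ | $+1$ |
| noise to noise | $1$ | $0$ | $-1$ |
| noise to difference | $0$ | $1$ | $-1$ |
| difference to difference | $-1$ | $2$ | $-1$ |

The terms with a given monomial therefore cancel if there is a neutral zigzag. Otherwise they all have the same sign, and their number is a power of two. ∎

### A.2 Separators

Let $T=(x_{\alpha\beta}A_{\alpha\beta})$ be a block matrix with real blocks $A_{\alpha\beta}$ and distinct indeterminates $x_{\alpha\beta}$. Define

$$
\delta(T)=\max\Big\{\sum_\beta\dim Y_\beta-\sum_\alpha\dim I_\alpha:\ A_{\alpha\beta}Y_\beta\subseteq I_\alpha\text{ for all }\alpha,\beta\Big\},
$$

where $Y_\beta$ and $I_\alpha$ range over real subspaces of the column and row blocks. We use the following published results.

**Theorem A.2.**

*(a) (Iwata and Murota, 1995; see also Hirai and Iwamasa, 2022.) If all blocks have at most two rows and two columns, then $\dim\ker T=\delta(T)$.*

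*(b) (Fortin and Reutenauer, 2004; Derksen and Makam, 2017; Ivanyos, Qiao and Subrahmanyam, 2018.) For arbitrary block sizes and all sufficiently large $d$, the matrix $(A_{\alpha\beta}\otimes X_{\alpha\beta})$, with generic $d\times d$ matrices $X_{\alpha\beta}$, has a kernel of dimension $d\,\delta(T)$.*

Part (b) is usually stated with a maximum over all subspaces of the domain. Replacing such a subspace by the sum of its block projections leaves its images under the individual blocks unchanged. This gives the form above.

**Proposition A.3.** *For every $S\subseteq N$, the rank of $L_S$ is the smallest size of a set that shields $\mathcal A$ from $S$.*

*Proof.* By Lemma 4.2, it suffices to prove three claims.

**Claim 1.** Every labeling has cost at least $\operatorname{rk}L_S$, at every parameter value.

For $\varepsilon\in\mathbb R^S$ and $x=(x_v)_{v\in V}$, put

$$
T(\varepsilon,x)_v=x_v-\sum_{u\to v}\lambda_{uv}\Pi_{uv}x_u-\sum_{\nu\in S\text{ at }v}b_\nu\varepsilon_\nu.\tag{A.1}
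$$

Given a labeling of cost $c$, this map sends $\mathbb R^S\oplus\bigoplus_vO_v$ into $\bigoplus_vI_v$. Its kernel on that space has dimension at least $|S|-c$.

An element of this kernel solves (2.1), so it is determined by $\varepsilon$. By (L1), all variables in $\mathcal A$ vanish on it, which means that $L_S^\top\varepsilon=0$. Hence $\operatorname{rk}L_S\le c$.

**Claim 2.** Some labeling has cost at most the generic rank of $L_S$.

Let $Z_v\subseteq\mathbb R^2$ be the common kernel of the variables of $\mathcal A$ at $v$. Regard (A.1) as a map

$$
\mathbb R^S\oplus\bigoplus_vZ_v\longrightarrow\bigoplus_v\mathbb R^2 .
$$

Its kernel has dimension $|S|-\operatorname{rk}L_S$.

Multiply each column block by a new indeterminate $\mu_\nu$ or $\mu_v$, which does not change the rank. The nonzero blocks are now real matrices of size at most $2\times2$, multiplied by $\mu_\nu$, $\mu_v$ or $\lambda_{uv}\mu_u$. These multipliers are algebraically independent, so Theorem A.2(a) applies.

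A subspace of the column block of a noise term is either zero or the whole block. The theorem therefore gives a set $S'\subseteq S$ and a labeling for $(S',\mathcal A)$ of some cost $c$, with

$$
|S|-\operatorname{rk}L_S=|S'|-c.
$$

For each $\nu\in S\setminus S'$, add $b_\nu$ to the space $I_v$ at its node. The result is a labeling for $(S,\mathcal A)$ of cost at most $c+|S\setminus S'|=\operatorname{rk}L_S$.

**Claim 3.** Every labeling can be replaced by one with values in $\mathcal U$ and no greater cost.

Define two maps $\rho^-,\rho^+$ on the subspaces of $\mathbb R^2$. Both fix the members of $\mathcal U$. Any other line is sent to $0$ by $\rho^-$ and to $\mathbb R^2$ by $\rho^+$. Both maps preserve inclusion, and

$$
\dim\rho^-(U)+\dim\rho^+(U)=2\dim U.\tag{A.2}
$$

Apply one of these maps to all labels. Conditions (L1) and (L3), and condition (L2) for edges of type $*$, are inclusions among labels and members of $\mathcal U$. They are therefore preserved. For an edge of type $1$ or $2$, condition (L2) says

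$$
O_u\subseteq\ker\Pi_{uv}\quad\text{or}\quad\operatorname{im}\Pi_{uv}\subseteq I_v.
$$

This kernel and image belong to $\mathcal U$, so the condition is again preserved.

We obtain two labelings with values in $\mathcal U$. By (A.2), their average cost is the original cost, so one of them proves the claim. ∎

## Appendix B. Other Proofs

*Proof of Theorem 6.1.* Tensor all labels with $\mathbb R^d$. The argument for Claim 1 bounds $\operatorname{rk}L_S$ by $d$ times the cost of any labeling. The upper bound follows because

$$
\Sigma_{\mathcal A,\mathcal B}=L_S^\top\Phi_SR_S+L_{N\setminus S}^\top\Phi_{N\setminus S}R_{N\setminus S}.
$$

For large $d$, repeat Claim 2 with generic matrices $\mu_\nu,\mu_v$ and Theorem A.2(b). For every $S$, the generic ranks of $L_S$ and $R_S$ then equal $d$ times the respective minimum costs.

To bound the rank from below, we may take all noise covariances diagonal. Lemma 2.1 then applies on the ground set $N\times\{1,\dots,d\}$. It expresses the rank as the minimum of the submodular function

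$$
F(Q)=\operatorname{rk}L_Q+\operatorname{rk}R_{Q^c}.
$$

Conjugating all coefficients by one permutation matrix shows that $F$ is invariant under permutations of $\{1,\dots,d\}$. The union of all minimizers of a submodular function is again a minimizer. This union is invariant, so it has the form $S\times\{1,\dots,d\}$. The minimum is therefore $d\,\kappa(\mathcal A,\mathcal B)$. ∎

*Proof of Theorem 6.2.* In both constructions, every node has one noise term common to all worlds, and $\mathcal B$ contains one version of each source node. Let $S$ be the set of noise terms at the source nodes. Then $\Sigma_{\mathcal A,\mathcal B}=L_S^\top\Phi_S$. This square matrix is singular exactly when some nonzero assignment to $S$, with all other noise terms zero, makes all variables in $\mathcal A$ vanish.

(a) Read indices modulo three. Take nodes $u,w$ and $r_i,s_i,m_i$, with the following edges.

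| Edge | Worlds |
|---|---|
| $r_i\to u$ | $i$ |
| $u\to m_i$ | $i+1,\ i+2$ |
| $s_i\to m_i$ | $i,\ i+1$ |
| $m_i\to w$ | all |

Let $\mathcal A$ consist of the six variables $m_i^{i+1}$ and $w^i$. Put $y_i=X_u^i$ and $x_i=\lambda_{m_iw}\lambda_{um_i}$.

The equation $X_{m_i}^{i+1}=0$ forces the contribution of $s_i$ to be $-\lambda_{um_i}y_{i+1}$. The equations $X_w^i=0$ then become

$$
x_{i+1}y_i=x_iy_{i+1},\qquad i=1,2,3.
$$

For $d=1$, they have the solution $y_i=x_i$, so the generic rank is at most five.

For $d=2$, choose invertible coefficients with $x_3=I$ and $x_1x_2=-x_2x_1$. The equations give

$$
y_1=x_1x_2^{-1}x_1^{-1}x_2\,y_1=-y_1 .
$$

Thus only the zero solution exists, and the rank is twelve. Theorem 6.1 implies $\kappa(\mathcal A,\mathcal B)\ge6$.

(b) Write $\sum_ix_iA_i=P-Q$, where $P$ and $Q$ have zero-one coefficient matrices. With a new indeterminate $x_0$, the matrix

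$$
\begin{pmatrix}P&Q\\x_0I&x_0I\end{pmatrix}
$$

is singular exactly when $P-Q$ is. We may therefore assume $A_i\in\{0,1\}^{n\times n}$.

Use $2n$ worlds and nodes $u,w,m_i,r_j,s_{ij}$, where $1\le j\le n$. The edges $u\to m_i\to w$ lie in all worlds. The edge $r_j\to u$ lies only in world $j$. The edge $s_{ij}\to m_i$ lies in world $j$ and in those worlds $n+l$ for which $(A_i)_{lj}=1$. Let $\mathcal A$ consist of all $m_i^j$ and $w^{n+j}$ with $1\le j\le n$.

Put $y_j=\lambda_{r_ju}\varepsilon_{r_j}$ and $(t_i)_j=\lambda_{s_{ij}m_i}\varepsilon_{s_{ij}}$. Then

$$
X_{m_i}=\begin{pmatrix}\lambda_{um_i}y+t_i\\A_it_i\end{pmatrix}.
$$

All variables in $\mathcal A$ vanish exactly when $t_i=-\lambda_{um_i}y$ for every $i$ and

$$
\sum_i\lambda_{um_i}\lambda_{m_iw}A_i\,y=0.
$$

The products $\lambda_{um_i}\lambda_{m_iw}$ are algebraically independent. Hence $\det\Sigma_{\mathcal A,\mathcal B}$ vanishes identically if and only if $\det(\sum_ix_iA_i)$ does. ∎
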